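# Hierarchical Convex Optimization with Polylogarithmic Communication on Every Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits must cross each link of a tree network to solve a convex program whose constraints couple parents with children. Consider $N$ nodes, at most $s$ scalar constraints per link, accuracy $\varepsilon$, and a bound $R$ on the optimal link values and multipliers. We give a deterministic algorithm that sends $s^5\,\mathrm{polylog}(NsR/\varepsilon)$ bits over every link. The bound holds for trees of any depth and degree, and for closed convex costs of any dimension, without smoothness or strong convexity. On trees of bounded degree, a randomized algorithm sends only $s^2\,\mathrm{polylog}(NsR/\varepsilon)$ bits per link. Up to logarithms, this is the cost of the classical Tsitsiklis–Luo protocol for two nodes. To our knowledge, all earlier guarantees for this class grow at least polynomially with the network size or with $1/\varepsilon$. The second bound extends to bounded-degree networks of bounded treewidth.

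## I. Introduction

Decomposition methods, such as the alternating direction method of multipliers (ADMM) [2], let agents solve a joint convex program while each keeps its own model. The agents exchange trial values and prices for the quantities they share. When links are slow or costly, the volume of this exchange decides whether a method is usable.

Many systems share quantities along a tree. Examples are a utility with its aggregators and loads, and the consecutive stages of a planning problem. Nguyen, Wei and Nghiem [1] propose a hierarchical ADMM (hADMM) for this setting and analyze its convergence. They compare it experimentally with nested and flattened ADMM, measuring the traffic of the busiest node and of the whole network. Their work raises a basic question: *how much communication does a hierarchical problem require, and must the traffic on a link grow with the depth of the tree?*

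A single link is cheap. If each side of a link with $s$ constraints were one agent, a cutting-plane protocol would finish after about $s^2$ bits, up to logarithms [3]. However, a subtree answers a query by querying its own subtrees, so this cost multiplies from level to level. Known methods that avoid nesting pay a polynomial in the network size or in the inverse accuracy instead.

We show that these costs can be avoided. The **main contributions** are the following.

- On every tree, a deterministic query–response algorithm solves the problem with $\tilde O(s^5)$ bits on each link. Total traffic is therefore nearly linear in $N$.
- On trees of bounded degree, a randomized algorithm attains the two-node bound $\tilde O(s^2)$ on all links simultaneously. It also applies to networks of bounded treewidth.
- On a chain with scalar couplings, hADMM needs at least $N$ messages per link, while our algorithms need $\mathrm{polylog}(N)$ bits.

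These are results in communication complexity. Local computation is unrestricted, we do not claim low latency, and the logarithmic factors are large.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The vector $\xi$ is standard Gaussian, and $\hat\xi=(1,\xi)$. Vectors indexed by different sets of links are padded with zeros when combined, and a function of some links ignores all other entries. We put
$$L=\lceil C_0\ln(4NsR/\varepsilon)\rceil$$
for a sufficiently large absolute constant $C_0$. Constants in $O(\cdot)$ do not depend on $C_0$, and $\tilde O(\cdot)$ hides factors $L^{O(1)}$.

## II. Problem Formulation and Related Literature

### A. Hierarchical optimization over tree networks

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a tree with $N\ge2$ nodes. Node $i$ has a variable $x_i$ of any finite dimension and a closed proper convex cost $f_i$. The cost may take the value $+\infty$, so local constraints are included. Following [1], the problem is
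$$\min\ J(x)=\sum_i f_i(x_i)\quad\text{s.t.}\quad A_ex_i+B_ex_j=c_e\quad\text{for all }e=(i,j)\in\mathcal E, \tag{1}$$
where $i$ is the parent of $j$. Link $e$ carries $s_e$ scalar constraints, and $\mathcal E_i$ is the set of links at $i$. Define
$$s=\max_e s_e,\qquad r=\max_i\sum_{e\in\mathcal E_i}s_e .$$
Thus $r=O(s)$ when degrees are bounded.

**Assumption 1.** The Lagrangian of (1) has a saddle point $(x^\star,y^\star)$ with finite value $J^\star$. With $z_e^\star=A_ex_i^\star-c_e$, we have $\|z^\star\|\le R$ and $\|y^\star\|\le R$ for some $R\ge1$.

For $\varepsilon\in(0,1]$, an *$\varepsilon$-solution* is an $x$ with $J(x)\le J^\star+\varepsilon$ whose stacked constraint residual has norm at most $\varepsilon$.

### B. Communication model

All nodes know $\mathcal G$, the numbers $s_e$, $R$ and $\varepsilon$. Only node $i$ knows $f_i$. On link $e$, the parent knows $A_e$ and $c_e$, and the child knows $B_e$. Nodes compute exactly on their own data and send bit strings to their neighbors. At the end, node $i$ outputs $x_i$.

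The *load* of a link is the total number of bits crossing it, including relayed messages. A bound on all loads controls both communication measures of [1]. Multiply it by the degree for the traffic of a node, and by $N-1$ for the total.

### C. ADMM and other first-order methods

Nested ADMM runs a complete inner solve for each outer query, so its cost is exponential in the depth. Flattened ADMM relays all messages to the root, which can put $\Omega(N)$ messages on one link in each iteration. The hADMM sends one query and one response per link and iteration, but may need $N$ iterations (Section V-A). Its linear rate requires smooth, strongly convex costs [1]. Other splitting schemes on trees appear in [4].

For nonsmooth costs, the guarantees of decentralized first-order methods are polynomial in $1/\varepsilon$ [5]. The bounds for dual dynamic programming on chains depend at least polynomially on the horizon or on $1/\varepsilon$ [6]–[8].

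### D. High-accuracy methods

Interior-point methods compute a Newton step by one pass over the tree, with $O(s^2)$ scalars per link [9]. Their standard guarantee [10] is of order $\sqrt N\log(1/\varepsilon)$ passes, even when each node has a constant number of constraints. Linear programs of small treewidth can be solved in nearly linear time [11], but that algorithm is centralized.

The closest results are those of Dong et al. [12] and Ghadiri et al. [13]. They minimize a sum of $N$ convex functions of $r$ variables each with $\tilde O(Nr)$ subgradient queries, and with $\tilde O(Nr^2)$ bits written on a shared blackboard. Each query is chosen using all previous answers. Forwarding the blackboard along a tree gives a load of $\tilde O(Nr^2)$, which Theorem 2 reduces to $\tilde O(r^2)$. Like these works, we charge communication to a potential function.

Several other ingredients have known origins. Gaussian smoothing is standard [14], and an expected cost minus a log-determinant is the objective of Gaussian variational inference [15]. Lemma 2(a) adapts the Hessian stability of Gaussian convolutions [16] from translations to rank-one affine maps. We also use nested dissection [17], rank-one space dilation [18], multiplicative weights [19] and the randomly started power method [20].

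## III. Hierarchical Gaussian Smoothing Algorithms

The *key idea* is to replace each trial point by a Gaussian distribution, and to adjust its center and shape by small moves that lower a potential. Each move increments a counter. The potential contains weights that are exponential in these counters, so no counter can become large. When no move is available, the distributions provide a dual certificate that the error has shrunk by a constant factor.

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $\mathcal V_i$, $\mathrm{ch}(i)$ | Cluster and children of $i$ in the balanced hierarchy |
| $\mathcal O_i$, $\Gamma_i$ | Links owned by $i$, and links leaving $\mathcal V_i$ |
| $\varphi_i$, $F$ | Smoothed local cost and smoothed total cost |
| $D_i$, $q_i$, $w_i$ | Shape matrix, counter and weight |
| $\Psi$, $\Xi_i$ | Potential and residual matrix |

### A. Smoothed link formulation

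Let $M_i$ be the affine map that sends $x_i$ to $A_ex_i-c_e$ on links where $i$ is the parent, and to $-B_ex_i$ where it is the child. Put $\rho=8R/\varepsilon$, $\sigma=\varepsilon/(4R^2)$ and $\nu^2=\varepsilon/(2\rho Nr)$. Define
$$\tilde f_i(z)=\inf_x\Big\{f_i(x)+\frac\rho2\|M_ix-z_{\mathcal E_i}\|^2\Big\},\qquad \varphi_i(z)=\mathbb E\tilde f_i(z+\nu\xi)+\frac\sigma2\|z_{\mathcal E_i}\|^2 .$$
Let $F=\sum_i\varphi_i$ and $F^\star=\min F$.

**Lemma 1.** *As a function of $z_{\mathcal E_i}$, each $\varphi_i$ is smooth with bounded derivatives of order two and higher, and*
$$\sigma I\preceq\nabla^2\varphi_i\preceq\kappa\sigma I,\qquad \kappa=1+\rho/\sigma. \tag{2}$$
*The norm $\|\nabla\varphi_i(0)\|$ is bounded by a fixed polynomial in $NsR/\varepsilon$. If $F(z)\le F^\star+\varepsilon/4$ and each $x_i$ attains $\tilde f_i(z)$ to within $\varepsilon/(4N)$, then $x$ is an $\varepsilon$-solution.*

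*Proof.* See Appendix A. ∎

It therefore suffices to minimize $F$ with a load that is polylogarithmic in $\kappa$.

### B. Balanced hierarchy

Choose a node of $\mathcal G$ whose removal leaves components of at most half the size, and recurse on the components. Each node $i$ is chosen in exactly one connected *cluster* $\mathcal V_i$. Its children $\mathrm{ch}(i)$ are the nodes chosen in the components of $\mathcal V_i\setminus\{i\}$. The resulting hierarchy has at most $\log_2N+1\le L$ levels.

In the algorithms and their analysis, *parent*, *child* and *root* refer to this hierarchy. We write $k\preceq i$ when $k\in\mathcal V_i$.

The endpoints of every link are comparable, and the higher one *owns* the link. Let $\mathcal O_i$ be the links owned by $i$, and let $\Gamma_i$ be the links leaving $\mathcal V_i$. Then
$$\mathcal O_i\cup\Gamma_i=\mathcal E_i\cup\bigcup_{j\in\mathrm{ch}(i)}\Gamma_j .$$
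Since $\mathcal G$ has no cycles, the links of $\Gamma_i$ end at distinct ancestors of $i$. Their total dimension $n_i$ is thus at most $sL$, and it is zero at the root.

Messages between $i$ and $j\in\mathrm{ch}(i)$ are routed inside $\mathcal V_j\cup\{i\}$. Each link serves at most one such pair per level.

### C. Moves and stopping criterion

Both algorithms run $4L$ *phases* and then recover $x$ by Lemma 1. They use a step size $\eta$ and the parameters
$$\delta=L^{-2},\qquad \mu=2^{-L},\qquad \theta=\eta\delta/40 .$$
A *test* of a residual matrix $\Xi$ against a weight $w>0$ has two outcomes. Either it accepts, and then $\|\Xi\|\le\delta w$, or it returns vectors $u,v$ of norm at most one with
$$\chi:=u^\top\Xi v\ \ge\ \max\{\|\Xi\|/3,\ \delta w/5\}. \tag{3}$$

Approximate data suffice for this. Suppose that
$$\|\tilde\Xi-\Xi\|\le\delta w/20,\qquad w\le\tilde w\le 3w/2,\qquad \tilde\chi:=u^\top\tilde\Xi v\ge\|\tilde\Xi\|/2, \tag{4}$$
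and accept exactly when $\tilde\chi\le\delta\tilde w/4$. Acceptance gives $\|\Xi\|\le0.8\,\delta w$. Otherwise $\tilde\chi>\delta w/4$, $\chi\ge0.8\tilde\chi$ and $\|\Xi\|\le2.2\tilde\chi$, which imply (3).

### D. Algorithm for arbitrary trees

Put $T=100sL$, $m=L^2$, $\alpha=L^3$ and $\eta=s^{-2}L^{-C_1}$, where $C_1$ is a large absolute constant.

A phase starts from link values $z^\circ$ and prices $y_i$ indexed by $\mathcal E_i$. The prices are *balanced*, meaning that $\sum_iy_i=0$. Initially the values and prices are zero. Define
$$\bar\varphi_i=\varphi_i-\langle y_i,\cdot\rangle-\min\big(\varphi_i-\langle y_i,\cdot\rangle\big),\qquad \mathrm{gap}(z,y)=\sum_i\bar\varphi_i(z).$$
Each $\bar\varphi_i$ has minimum zero, and $\mathrm{gap}(z,y)\ge F(z)-F^\star$.

Node $i$ holds an affine map $Z_i$ from $\mathbb R^{n_i}$ to values on $\mathcal O_i\cup\Gamma_i$. Its part on $\Gamma_i$ is $\bar z_i+D_i\xi$, where $D_i$ is invertible. This part and the counter $q_i$ are also known to the parent of $i$. A phase begins with $\bar z_i=z^\circ_{\Gamma_i}$, $D_i=\mu I$ and $q_i=0$, and with the part on $\mathcal O_i$ equal to the constant $z^\circ_{\mathcal O_i}$.

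For $j\in\mathrm{ch}(i)$, express the parent's distribution in the child's coordinates:
$$Z_i(\xi)_{\Gamma_j}=\bar z_j+D_j(p_j+K_j\xi).$$
Set $P_j=[\alpha p_j,\ K_j]$, $Q_j=P_jP_j^\top$ and $U_j=\sum_{l=0}^{m-1}Q_j^l$. The function
$$S(P)=\sum_{l=1}^m\frac{\operatorname{tr}\big[(PP^\top)^l\big]}{2l},\qquad\text{with }\nabla S(P_j)=U_jP_j,$$
penalizes a parent whose distribution is wider than the child's or off its center. The weights and the potential are
$$w_j=\mu\exp\frac{\theta q_j-\ln|\det(D_j/\mu)|+S(P_j)}{T}, \tag{5}$$
$$\Psi=\sum_i\Psi_i,\qquad \Psi_i=\mathbb E\bar\varphi_i(Z_i(\xi))+T\sum_{j\in\mathrm{ch}(i)}w_j .$$

The *local problem* of node $i$ is to minimize $\Psi_i$ over the part of $Z_i$ on $\mathcal O_i$. It is smooth and strongly convex, and it requires no communication.

Let $\Phi_i=\bar\varphi_i\circ Z_i$, $g_i=\mathbb E\nabla\Phi_i$ and $H_i=\mathbb E\nabla^2\Phi_i$. The *response* of a non-root node $j$ and its residual are
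$$G_j=[g_j,\ H_j]+\sum_{k\in\mathrm{ch}(j)}w_kK_k^\top U_k\,[\alpha^2p_k,\ K_k], \tag{6}$$
$$\Xi_j=G_j-w_j\,[\alpha^2U_jp_j,\ I+U_jQ_j]. \tag{7}$$
The parent can test $\Xi_j$ on its own, using the last response of $j$.

**Algorithm 1 (one phase).** Every node calls Settle once, after its children have done so.

> **Settle**$(i)$:
> 1. Solve the local problem of $i$.
> 2. Test $\Xi_j$ against $w_j$ for every $j\in\mathrm{ch}(i)$. If all tests accept, send the rounded $G_i$ to the parent, if there is one, and return.
> 3. Otherwise pick a child $j$ whose test returned $(u,v)$, and send it this pair. Replace $Z_j(\xi)$ by $Z_j(\xi-\eta uv^\top\hat\xi)$ and increment $q_j$. This is a *move at $j$*.
> 4. Call Settle$(j)$ and go to step 1.

When the root returns, one downward pass computes vectors $\zeta_j,\beta_j\in\mathbb R^{n_j}$. They are empty at the root, and for $j\in\mathrm{ch}(i)$ they satisfy
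$$\zeta_j=p_j+K_j\zeta_i,\qquad G_j\begin{pmatrix}1\\ \beta_j\end{pmatrix}=w_jU_j(\alpha^2p_j+K_j\beta_i). \tag{8}$$
The next phase starts from
$$z^+_{\mathcal O_i}=Z_i(\zeta_i)_{\mathcal O_i},\qquad y_i^+=y_i+\hat y_i,\qquad \hat y_i=\mathbb E\big[(1+\beta_i^\top\xi)\nabla\bar\varphi_i(Z_i(\xi))\big]. \tag{9}$$

**Remark 1.** The loops are nested, as in nested ADMM. Here, however, every call after the first follows a move, and one potential limits the moves at all levels. This prevents the cost from multiplying across levels.

### E. Algorithm for bounded degree

When $r$ is small, all nodes can share one distribution. Put $T=8rL$ and $\eta=\delta/(70L)$. Split $\xi$ into blocks $\xi_i$ indexed by $\mathcal O_i$, and let $\hat\xi_i=(1,(\xi_k)_{k\succeq i})$.

The state is an affine map $Z$ to the values of all links. Its part on $\mathcal O_i$ depends only on $\hat\xi_i$, and the coefficient $D_i$ of $\xi_i$ in this part is invertible. Node $i$ stores the part on $\mathcal E_i$. A phase begins with $Z(\xi)=z^\circ+\mu\xi$ and zero counters. In the first phase $z^\circ=0$.

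For this algorithm, let $\Phi_k=\varphi_k\circ Z$, which depends only on $\hat\xi_k$, and define
$$\omega_k=\mu\exp\Big(\frac1T\sum_{i\succeq k}\big(\theta q_i-\ln|\det(D_i/\mu)|\big)\Big),\qquad w_i=\sum_{k\in\mathcal V_i}\omega_k, \tag{10}$$
$$\Psi=\mathbb EF(Z(\xi))-F^\star+T\sum_k\omega_k,\qquad \Xi_i=\sum_{k\in\mathcal V_i}\mathbb E\big[(\nabla_{\xi_i}\Phi_k-\omega_k\xi_i)\,\hat\xi_i^\top\big]. \tag{11}$$

**Algorithm 2 (one phase).** Call Settle at the root, then set $z^\circ=Z(0)$.

> **Settle**$(i)$:
> 1. Call Settle$(j)$ for every $j\in\mathrm{ch}(i)$.
> 2. Test $\Xi_i$ against $w_i$, using a power method within $\mathcal V_i$ (Appendix D). If the test accepts, or if $\mathcal O_i=\emptyset$, return.
> 3. Broadcast $(u,v)$ in $\mathcal V_i$. Substitute $\xi_i-\eta uv^\top\hat\xi_i$ for $\xi_i$ in $Z$, increment $q_i$, and go to step 1.

**Remark 2.** A move at $i$ preserves the triangular form of $Z$ and changes no diagonal block except $D_i$. It affects only links inside $\mathcal V_i$. Hence the endpoints of a link always hold identical copies of its part of $Z$, and node $k$ always knows $\omega_k$.

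## IV. Communication Analysis

We consider two scenarios, both under Assumption 1. Table II collects the results.

**Scenario 1.** The network is a tree.

**Scenario 2.** The network is a connected graph of treewidth at most $\mathrm{tw}$, and each link carries a constraint of the form in (1).

**Table II. Scenarios and loads**

| Scenario | Result | Bits on each link |
|---|---|---|
| 1 | Theorem 1, deterministic | $s^5L^{O(1)}$ |
| 1 | Theorem 2, randomized | $r^2L^{O(1)}$ |
| 2 | Corollary 1, randomized | $r^2(\mathrm{tw}\cdot L)^{O(1)}$ |

### A. Arbitrary trees

**Theorem 1.** *Under Scenario 1, $4L$ phases of Algorithm 1 yield an $\varepsilon$-solution. The algorithm is deterministic, and every link has load at most $s^5L^{O(1)}$.*

*Proof.* See Appendix C. ∎

### B. Bounded degree and bounded treewidth

**Theorem 2.** *Under Scenario 1, $4L$ phases of Algorithm 2 yield an $\varepsilon$-solution with probability at least $1-2^{-L}$. Every link has load at most $r^2L^{O(1)}$. For bounded degree, this is $\tilde O(s^2)$.*

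*Proof.* See Appendix D. ∎

**Corollary 1.** *Under Scenario 2, an $\varepsilon$-solution can be found with probability at least $1-2^{-L}$ and load at most $r^2(\mathrm{tw}\cdot L)^{O(1)}$ on every link.*

*Proof.* Every subgraph has a set of at most $\mathrm{tw}+1$ nodes whose removal leaves components of at most half its size [21]. Removing these nodes one at a time gives a hierarchy with at most $(\mathrm{tw}+1)L$ levels. Appendices A, B and D use the network only through three facts: clusters are connected, the endpoints of each link are comparable, and there are at most $L$ levels. They therefore apply with $L$ replaced by $(\mathrm{tw}+1)L$. ∎

**Remark 3.** A polynomial dependence on $s$ and $\log(R/\varepsilon)$ is necessary, by a counting argument as in [3]. Put the constraint $x_i=x_j$ on one link and make all other constraints trivial. Let $f_i$ be the indicator of a point in the ball of radius $R$, and let all other costs vanish. Node $j$ must distinguish at least $(R/3\varepsilon)^s$ points, which takes $\Omega(s\log(R/\varepsilon))$ bits. The gap between $s$ and $s^2$ is present in [3] already for $N=2$, and we do not address it.

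## V. Examples

The examples below are analytical. We report no numerical experiments.

### A. Consensus on a chain

Take a chain with scalar constraints $x_d=x_{d+1}$. Let $f_d=0$ for $d<N$ and $f_N(x)=|x-a|$, where $a\in\{-1,1\}$. Assumption 1 holds with $R=\sqrt N$. For $\varepsilon=1/(2N)$, the first coordinate of every $\varepsilon$-solution has the sign of $a$.

In hADMM, the iterate $x_d^k$ is computed from $f_d$, $x_{d-1}^k$, $x_{d+1}^{k-1}$ and the adjacent multipliers of iteration $k-1$. Suppose that the initialization does not depend on $a$. By induction, $x_d^k$ depends only on $f_1,\dots,f_{d+k-1}$. Thus, for one value of $a$, hADMM needs at least $N$ iterations and $\Omega(N^2)$ messages, whatever its penalty parameter. Theorem 1 gives $N\,\mathrm{polylog}(N)$ bits in total. The same bound holds for all scalar-coupled chains with $R/\varepsilon\le\mathrm{poly}(N)$.

### B. Power sharing

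In the power sharing problem of [1], each link couples a power profile over $h_t$ time steps, so $s=h_t$. The costs are nonsmooth and not strongly convex, and the utility may serve many aggregators. Theorem 1 gives $\tilde O(h_t^5)$ bits per link. The numbers of aggregators, device clusters and intermediate levels enter only through $\log N$ and $\log R$.

## VI. Conclusion

Hierarchical convex programs can be solved with a load on every link that is polynomial in the coupling dimension and polylogarithmic in the network size and the accuracy. For bounded degree, every link carries what the classical two-node protocol would send, up to logarithms. It remains open whether $\tilde O(s^2)$ bits suffice for unbounded degree, and whether these loads can be reached with local steps as cheap as those of ADMM.

## Appendix A. Proof of Lemma 1

The residual of $e=(i,j)$ is $(M_ix_i)_e-(M_jx_j)_e$. Let $y_i^\star$ collect the multipliers on $\mathcal E_i$ with the corresponding signs. By Assumption 1, $x_i^\star$ minimizes $f_i+\langle y_i^\star,M_i\,\cdot\rangle$. Hence
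$$\tilde f_i(z)+\langle y_i^\star,z-z^\star\rangle\ge f_i(x_i^\star)-\frac{R^2}{2\rho}\quad\text{for all }z,$$
while the left side is at most $f_i(x_i^\star)$ at $z=z^\star$.

So $\tilde f_i$ is a finite Moreau envelope, and it is convex with a $\rho$-Lipschitz gradient. The two bounds then give $\|\nabla\tilde f_i(z^\star)+y_i^\star\|\le R$. The claims about $\varphi_i$ follow by Gaussian convolution.

Jensen's inequality and the Lipschitz gradient give
$$0\le F(z)-\sum_i\tilde f_i(z)\le\sigma\|z\|^2+\varepsilon/4 .$$
Taking $z=z^\star$ shows that $F^\star\le J^\star+\varepsilon/2$.

Now let $z$ and $x$ be as in the lemma, and let $a$ be the norm of the residual of $x$. Since $a^2\le2\sum_i\|M_ix_i-z_{\mathcal E_i}\|^2$, we have $J(x)+\rho a^2/4\le J^\star+\varepsilon$. The saddle point gives $J(x)\ge J^\star-Ra$. Therefore $2Ra^2/\varepsilon-Ra\le\varepsilon$, which forces $a\le\varepsilon$. ∎

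## Appendix B. Gaussian Estimates

**Lemma 2.** *Let $\varphi$ be one of the functions $\varphi_i$ or $\bar\varphi_i$, and let $Z$ be any affine map. Put $\Phi=\varphi\circ Z$, $g=\mathbb E\nabla\Phi$ and $H=\mathbb E\nabla^2\Phi=\mathbb E[\nabla\Phi\,\xi^\top]$.*

*(a) If $\|u\|,\|v\|\le1$ and $|t|\le1/(20L)$, then*
$$\mathbb E\Phi(\xi+tuv^\top\hat\xi)\le\mathbb E\Phi+t\,u^\top[g,H]v+4Lt^2\,u^\top Hu .$$

*(b) If $\|\beta\|\le1/(2\sqrt L)$ and $\hat y=\mathbb E[(1+\beta^\top\xi)\nabla\varphi(Z(\xi))]$, then for all $z$,*
$$\varphi(z)\ge\mathbb E\Phi+\langle\hat y,z-Z(0)\rangle-2\operatorname{tr}H .$$

*(c) If $\min\varphi=0$, then $\|g\|\le2\sqrt L\,\mathbb E\Phi$.*

*Proof.* Write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. Gaussian moment bounds give $\|v^\top\hat\xi\|_q\le\sqrt q\,\|v\|$ for $q\ge2$.

Call a function $\psi\ge0$ *admissible* if $\|\psi\|_2\le2\kappa\,\mathbb E\psi$. Since $(2\kappa)^{2/L}\le2$, Hölder's inequality gives, for admissible $\psi$ and any $X$,
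$$\mathbb E[|X|\psi]\le\|X\|_L\,(\mathbb E\psi^2)^{1/L}(\mathbb E\psi)^{1-2/L}\le2\|X\|_L\,\mathbb E\psi. \tag{12}$$
A nonnegative function whose values vary by at most a factor $\kappa$ is admissible. So is any function lying between $\frac\sigma2\|Z(\xi)-z\|^2$ and $\kappa$ times this quantity. This follows from Minkowski's inequality, because $\mathbb EX^4\le3(\mathbb EX^2)^2$ for every scalar Gaussian $X$.

(a) Write $v=(v_0,v')$, $\lambda=v^\top\hat\xi$ and $\gamma=u^\top v'$. By (2), the function $\psi_t(\xi)=u^\top\nabla^2\Phi(\xi+tu\lambda)u$ is admissible. The chain rule gives $\partial_t\psi_t=\lambda\,\partial_u\psi_t/(1+t\gamma)$. Gaussian integration by parts and (12) yield
$$\Big|\frac d{dt}\mathbb E\psi_t\Big|=\frac{|\mathbb E[(\lambda u^\top\xi-\gamma)\psi_t]|}{1+t\gamma}\le\frac{2(2L+1)}{1-|t|}\,\mathbb E\psi_t\le5L\,\mathbb E\psi_t .$$
Hence $\mathbb E\psi_t\le2u^\top Hu$. By (12) again, the second derivative of $\mathbb E\Phi(\xi+tu\lambda)$ is $\mathbb E[\lambda^2\psi_t]\le8L\,u^\top Hu$. Taylor's formula proves (a).

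(b) Put $\tau=1+\beta^\top\xi$. By (12), $0\le\mathbb E[\tau\psi]\le2\mathbb E\psi$ for admissible $\psi$. Apply the lower bound to the Bregman distance $\varphi(z)-\Phi(\xi)-\langle\nabla\varphi(Z(\xi)),z-Z(\xi)\rangle$, which is admissible by (2). This gives
$$\varphi(z)\ge\mathbb E[\tau\Phi]+\langle\hat y,z-Z(0)\rangle-\mathbb E[\tau\,\xi^\top\nabla\Phi].$$
Integration by parts gives
$$\mathbb E[\tau\Phi]=\mathbb E\Phi+\beta^\top g,\qquad \mathbb E[\tau\,\xi^\top\nabla\Phi]=\beta^\top g+\mathbb E[\tau\operatorname{tr}\nabla^2\Phi].$$
The last expectation is at most $2\operatorname{tr}H$, since $\operatorname{tr}\nabla^2\Phi$ is admissible.

(c) The function $\Phi$ is admissible, and $u^\top g=\mathbb E[\Phi\,u^\top\xi]$. Apply (12). ∎

## Appendix C. Proof of Theorem 1

By Lemma 1, $\mathrm{gap}(0,0)\le2^L$. We show that a phase starting with $\mathrm{gap}(z^\circ,y)\le2^L$ has load $\tilde O(s^5)$ and achieves
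$$\mathrm{gap}(z^+,y^+)\le\tfrac14\,\mathrm{gap}(z^\circ,y)+\varepsilon/8. \tag{13}$$
After $4L$ phases the gap is then at most $\varepsilon/4$, and Lemma 1 completes the proof.

At the start of a phase, $p_j=0$ and $\|K_j\|\le1$. Hence $S(P_j)\le n_j(1+\ln m)/2$ and $w_j\le\mu L$. Also, $\mathbb E\Phi_i\le\bar\varphi_i(z^\circ)+\kappa\sigma\mu^2n_i/2$. The choice of $\mu$ therefore gives
$$\Psi\le\mathrm{gap}(z^\circ,y)+\varepsilon/16\le2^{L+1}. \tag{14}$$

**Step 1: bounds implied by (14).** We claim that in any state satisfying (14), for some $\Lambda=O(mTL)=\tilde O(s)$,
$$\theta q_j+S(P_j)=O(TL),\qquad 2^{-O(L)}\le w_j\le2^{O(L)}, \tag{15}$$
$$\|I+U_jQ_j\|\le\Lambda,\qquad \|P_j\|^{2m}\le\Lambda,\qquad \|P_j\|\le1+1/L. \tag{16}$$

By strong convexity, each coordinate of $Z_i(\xi)$ on $\mathcal E_i$ has standard deviation at most $b_0=(2^{L+2}/\sigma)^{1/2}$. We prove by induction on the height $h$ of $i$ that all coordinates of $Z_i(\xi)$ have standard deviation at most $2^hb_0$. The bounds (15) and (16) are obtained along the way.

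For a leaf, all coordinates lie in $\mathcal E_i$. Otherwise let $j\in\mathrm{ch}(i)$. By induction, the rows of $D_j$ have norm at most $2^Lb_0=2^{O(L)}$. Hadamard's inequality gives $\ln|\det(D_j/\mu)|\le O(TL)$. Together with $Tw_j\le\Psi$ and (5), this proves (15).

The first two quantities in (16) are at most $1+\sum_{l=1}^m\operatorname{tr}Q_j^l\le1+2mS(P_j)$. The third bound follows from $\Lambda\le2^L$ and $m=L^2$.

Finally, every coordinate of $Z_i$ outside $\mathcal E_i$ lies in some $\Gamma_j$. Its linear part is a row of $D_jK_j$, and $\|K_j\|\le2$. This closes the induction.

These bounds, (2) and Lemma 2(c) show that $\|G_j\|\le2^{O(L)}$. Hence (4) can be met with $O(L)$ bits per entry of $G_j$, $u$ and $v$.

**Step 2: a move does not increase $\Psi$.** Consider a move at $j$. Write $v=(v_0,v')$ and $\gamma=u^\top v'$. Replace $\eta$ by $t\in[0,\eta]$, and keep the counter fixed for now. Then $\det D_j$ is multiplied by $1-t\gamma$, and
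$$P_j(t)=P_j+\frac t{1-t\gamma}\,u\big(v'^\top P_j+[\alpha v_0,\ 0]\big),$$
$$P_k(t)=P_k-tK_ku\,[\alpha v_0,\ v'^\top]\qquad(k\in\mathrm{ch}(j)).$$
By (6) and (7), the derivative of $\Psi$ at $t=0$ is $-u^\top\Xi_jv=-\chi$.

Put $b=4\alpha$ for node $j$, and $b=\alpha\|K_ku\|$ for a child $k$. In each case, the first two derivatives of $P(t)$ have rank at most one, and their norms are at most $b$ and $b^2$. Since $\eta b\le1/(2m)$, (16) gives $\max\{1,\|P(t)\|\}^{2m}\le3\Lambda$.

The trace of a product with a rank-one factor is bounded in absolute value by the product of the norms. Termwise differentiation therefore gives
$$|dS/dt|\le3m\Lambda b,\qquad |d^2S/dt^2|\le6m^2\Lambda b^2 .$$
Thus $\ell=T\ln(w/\mu)$ satisfies $|\ell'|\le\tilde O(s)b$ and $|\ell''|\le\tilde O(s)b^2$, including the determinant term for $j$. It follows that $w(t)\le2w(0)$ and
$$(Tw)''=w\,(\ell''+\ell'^2/T)\le\tilde O(s)\,b^2w(0).$$
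Combining this with Lemma 2(a), the change in $\Psi$ is at most
$$-\eta\chi+\eta^2\,\tilde O(s)\Big(u^\top H_ju+\sum_{k\in\mathrm{ch}(j)}w_k\|K_ku\|^2+w_j\Big).$$

Since $U_k\succeq I$, the first two terms in the bracket sum to at most $u^\top G_j\binom0u\le\|\Xi_j\|+\Lambda w_j$. By (3), the bracket is at most $\tilde O(s)\chi$. For a large constant $C_1$, the change is therefore at most $-\eta\chi/2$. Incrementing $q_j$ adds at most $4\theta w_j\le\eta\chi/2$.

Solving a local problem cannot increase $\Psi$ either. So (14) holds throughout the phase, and (15) gives
$$q_j=O(TL/\theta)=\tilde O(s^3). \tag{17}$$

In particular, the phase terminates. After the last call of Settle$(i)$, no map in $\mathcal V_i$ changes. Hence, at termination, every local problem is solved and $\|\Xi_j\|\le\delta w_j$ for all non-root $j$.

**Step 3: the downward pass.** We first ignore rounding. By (16), $\|\zeta_j\|\le(1+1/L)(\alpha^{-1}+\|\zeta_i\|)$, so $\|\zeta_j\|\le3/L^2$. By construction, $Z_j(\zeta_j)$ and $Z_i(\zeta_i)$ agree on $\Gamma_j$. Thus every $Z_i(\zeta_i)$ is a restriction of $z^+$.

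By (7), the equation for $\beta_j$ in (8) is equivalent to
$$\beta_j=(I+U_jQ_j)^{-1}\Big(U_jK_j\beta_i-w_j^{-1}\,\Xi_j\tbinom1{\beta_j}\Big).$$
The right side is a $\delta$-contraction in $\beta_j$, so the solution exists and is unique.

Moreover, $\|(I+U_jQ_j)^{-1}U_jP_j\|\le1$. Indeed, $\sum_{l<m}a^{2l+1}\le\sum_{l\le m}a^{2l}$ for every singular value $a$ of $P_j$, by the arithmetic–geometric mean inequality. Since $K_j$ is a block of $P_j$,
$$1+\|\beta_j\|\le\frac{1+\|\beta_i\|}{1-\delta},\qquad\text{so that}\qquad\|\beta_j\|\le2/L .$$

Next we show that the new prices are balanced. The gradient of $\Psi_i$ with respect to the full coefficient matrix of $Z_i$ is
$$Y_i=\mathbb E[\nabla\bar\varphi_i(Z_i(\xi))\hat\xi^\top]+\sum_{j\in\mathrm{ch}(i)}w_jD_j^{-\top}U_j[\alpha^2p_j,\ K_j].$$
Its rows on $\mathcal O_i$ vanish, because the local problem is solved. In particular, $Y_i=0$ at the root. At any other node, multiplying $Y_i$ on the left by the transposed linear part of $Z_i$ gives $G_i$. Hence its rows on $\Gamma_i$ equal $D_i^{-\top}G_i$.

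For $j\in\mathrm{ch}(i)$, put $\pi_j=w_jD_j^{-\top}U_j(\alpha^2p_j+K_j\beta_i)$, and put $\pi=0$ at the root. Applying $Y_i$ to $(1,\beta_i)$ and using (8), we obtain
$$\hat y_i+\sum_{j\in\mathrm{ch}(i)}\pi_j=\pi_i. \tag{18}$$
Summing over $i$ gives $\sum_i\hat y_i=0$, as required.

**Step 4: the new gap.** We have
$$\langle\hat y_i,z^+-Z_i(0)\rangle=\langle g_i+H_i\beta_i,\zeta_i\rangle. \tag{19}$$
By Lemma 2(b), the contribution of node $i$ to $\mathrm{gap}(z^+,y^+)$ is at most
$$\Phi_i(\zeta_i)-\mathbb E\Phi_i-\langle g_i+H_i\beta_i,\zeta_i\rangle+2\operatorname{tr}H_i .$$
Jensen's inequality and Lemma 2(a) give
$$\Phi_i(\zeta_i)\le\mathbb E\Phi_i(\xi+\zeta_i)\le\mathbb E\Phi_i+\langle g_i,\zeta_i\rangle+4L\,\zeta_i^\top H_i\zeta_i .$$
Writing $W=\sum_i\operatorname{tr}H_i$, we conclude that $\mathrm{gap}(z^+,y^+)\le3W$.

To bound $W$, take the trace of the square block of (7):
$$\operatorname{tr}H_j+\sum_{k\in\mathrm{ch}(j)}w_k\operatorname{tr}(K_k^\top U_kK_k)\le w_j\big(2n_j+\operatorname{tr}(K_j^\top U_jK_j)+\alpha^2p_j^\top U_jp_j\big).$$
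Sum over all non-root $j$. The terms containing $K$ cancel, because $K_j$ has no columns when $j$ is a child of the root. Since $n_j\le sL$, this leaves
$$W\le\Psi/50+\Pi,\qquad \Pi=\alpha^2\sum_jw_jp_j^\top U_jp_j. \tag{20}$$

Now sum (19), using (18) and $\sum_i\hat y_i=0$:
$$\sum_i\langle g_i+H_i\beta_i,\zeta_i\rangle=\sum_j\langle\pi_j,D_jp_j\rangle=\Pi+\sum_i\sum_{j\in\mathrm{ch}(i)}w_jp_j^\top U_jK_j\beta_i .$$
By Lemma 2(c), the left side is at most $6L^{-3/2}\Psi+6L^{-3}W$. Since $\|K_j^\top U_jK_j\|\le\Lambda$, Young's inequality bounds the absolute value of the double sum by
$$\frac\Pi2+\frac\Lambda{2\alpha^2}\sum_jw_j\le\frac\Pi2+O(L^{-3})\Psi .$$
Hence $\Pi\le O(L^{-3/2})(\Psi+W)$. For large $C_0$, (20) gives $W\le\Psi/12$, so $\mathrm{gap}(z^+,y^+)\le\Psi/4$.

**Step 5: rounding and load.** In the downward pass, $i$ sends $j$ the two right sides of (8), rounded to precision $2^{-C_2L}$ for a large constant $C_2$. The maps $\zeta_i\mapsto\zeta_j$ and $\beta_i\mapsto\beta_j$ are 2-Lipschitz. The inverse of the square block of $G_j$ has norm at most $2/w_j$. By Step 1, the values computed in (9) therefore have error $2^{-C_2L+O(L)}$.

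The owner of each link rounds its new value and price and sends them across. The other endpoint adopts the value and the negative of the price, so balance is exact. The new values on $\Gamma_j$ are then passed down to each $j$.

On balanced prices, $\mathrm{gap}(z,y)=F(z)+\sum_i\varphi_i^*(y_i)$, where $\varphi_i^*$ is the convex conjugate. This function is nonnegative, with curvature between $2^{-O(L)}$ and $2^{O(L)}$. Wherever it is at most $2^{L+1}$, its argument and its gradient thus have norm $2^{O(L)}$. Consequently the transmitted numbers have $O(L)$ bits, and rounding adds at most $\varepsilon/16$ to the gap. With (14), this proves (13).

By (17), a parent and a child exchange $\tilde O(s^3)$ messages per phase, each of $\tilde O(s^2)$ bits. A link serves at most $L$ such pairs, so its load is $\tilde O(s^5)$. ∎

## Appendix D. Proof of Theorem 2

Suppose first that all tests are correct. By Lemma 1, $F(0)-F^\star\le2^L$. Consider a phase with $F(z^\circ)-F^\star\le2^L$. At its start,
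$$\Psi\le F(z^\circ)-F^\star+\varepsilon/16\le2^{L+1}. \tag{21}$$
Let $g$ and $H$ be the expected gradient and Hessian of $F\circ Z$, with blocks $g_i$ and $H_{ik}$. The blocks of $\Xi_i$ are $g_i$, $H_{ii}-w_iI$, and $H_{ik}$ for $k\succ i$. If $i$ and $k$ are incomparable, then $H_{ik}=0$.

**Step 1: the number of moves.** Consider a move at $i$. Let $\gamma$ be the inner product of $u$ with the block of $v$ that multiplies $\xi_i$. The move multiplies $\omega_k$ by $\exp(\Delta/T)$ for each $k\in\mathcal V_i$, where $\Delta=\theta-\ln(1-\eta\gamma)$. Thus $T\sum_k\omega_k$ changes by at most
$$w_i(\Delta+\Delta^2)\le w_i(\theta+\eta\gamma+5\eta^2).$$
By (3), $w_i\le5\chi/\delta$ and $u^\top H_{ii}u\le w_i+\|\Xi_i\|\le8\chi/\delta$. Apply Lemma 2(a) to each $\Phi_k$ with $k\in\mathcal V_i$. The change in $\Psi$ is at most
$$-\eta\chi+4L\eta^2u^\top H_{ii}u+w_i(\theta+5\eta^2)\le\eta\chi\Big(-1+\frac{32L+25}{70L}+\frac18\Big)<0 .$$

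So (21) holds throughout the phase. By strong convexity of $F$, all coefficients of $Z$ have magnitude at most $2^{O(L)}$. Hence $\ln|\det(D_i/\mu)|\le O(rL)$. From (10) and $T\omega_k\le\Psi$, we obtain
$$2^{-O(L)}\le\omega_k\le2^{O(L)},\qquad \sum_{i\succeq k}q_i=O(TL/\theta)=\tilde O(r). \tag{22}$$

Settle$(i)$ is called once for each test at the parent of $i$. Each test at $i$ either ends a call or causes a move. The number of tests at $i$ is therefore at most $1+\sum_{k\succeq i}q_k=\tilde O(r)$.

**Step 2: progress in a phase.** Moves at nodes incomparable with $i$ change neither $\Xi_i$ nor $w_i$. Every other move is followed by a new test at $i$. So, at termination, $\|\Xi_i\|\le\delta w_i$ for all $i$.

The linear part of $Z$ is invertible, so $H$ is positive definite. Let $\beta=-H^{-1}g$, with blocks $\beta_i$. Block row $i$ of $g+H\beta=0$ reads
$$w_i\beta_i=-\Xi_i\begin{pmatrix}1\\(\beta_k)_{k\succeq i}\end{pmatrix}-\sum_{k\prec i}H_{ik}\beta_k .$$
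For $k\prec i$, the matrix $H_{ik}^\top$ is a block of $\Xi_k$, so $\|H_{ik}\|\le\delta w_k$. Also, $\sum_{k\prec i}w_k\le Lw_i$. Therefore $b=\max_i\|\beta_i\|$ satisfies $b\le\delta(1+2Lb)$, which gives $b\le2\delta$.

Regard $\Phi_k$ as a function of $(\xi_i)_{i\succeq k}$. Apply Lemma 2(b) with the vector $(\beta_i)_{i\succeq k}$, whose norm is at most $2\delta\sqrt L\le1/(2\sqrt L)$. Call the resulting slope $\hat y_k$.

The transposed linear part of $Z$ maps $\sum_k\hat y_k$ to $g+H\beta=0$. Hence $\sum_k\hat y_k=0$. Summing the inequalities of Lemma 2(b) at the minimizer of $F$ gives
$$F(Z(0))-F^\star\le\mathbb EF(Z(\xi))-F^\star\le2\operatorname{tr}H\le4r\sum_iw_i\le4rL\sum_k\omega_k\le\Psi/2 .$$
By (21), each phase halves the error, up to an additive $\varepsilon/32$. After $4L$ phases the error is at most $\varepsilon/4$, and Lemma 1 applies.

**Step 3: implementing a test.** Each $k\in\mathcal V_i$ rounds its summand of $\Xi_i$ to multiples of $2^{-C_2L}$ and rounds $\omega_k$ upward to the same grid. Here $C_2$ is a large integer constant. By (22), the sums $\tilde\Xi$ and $\tilde w$ satisfy the first two conditions in (4). Node $i$ collects $\tilde w$, but $\tilde\Xi$ is never assembled.

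Let $n\le1+rL$ be the dimension of $\hat\xi_i$, and put $B=2^{C_2L}$. Node $i$ draws $a_0$ uniformly from $\{1,\dots,B\}^n$. It computes
$$a_1=\tilde\Xi a_0,\qquad a_2=\tilde\Xi^\top a_1,\qquad\dots,\qquad a_l=\tilde\Xi a_{l-1},$$
where $l$ is the least odd integer with $2^l\ge2Bn$. Each product takes one broadcast and one summation within $\mathcal V_i$. The products are exact and involve numbers of $O(L^2)$ bits. If $a_l=0$, the test accepts.

Suppose that $\tilde\Xi\ne0$, and let $v^\star$ be a unit top right singular vector. Some coordinate of $v^\star$ has magnitude at least $1/\sqrt n$. Conditioning on the other coordinates of $a_0$ shows that $|\langle a_0,v^\star\rangle|\ge1/(2\sqrt n)$, except with probability at most $1/B$. Outside this exceptional event,
$$\|a_l\|\ge\|\tilde\Xi\|^l\,\|a_0\|/(2Bn).$$

The ratios of consecutive norms are nondecreasing, because $\|a_t\|^2=\langle a_{t-1},a_{t+1}\rangle$. So the last ratio is at least $\|\tilde\Xi\|/2$. The vectors $u=a_l/\|a_l\|$ and $v=a_{l-1}/\|a_{l-1}\|$ then satisfy the last condition in (4). Broadcasting $a_l$ and $a_{l-1}$ specifies them exactly.

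A test and its move thus put $\tilde O(r)$ bits on each link of $\mathcal V_i$. There are $\tilde O(r)$ tests at each node, and a link lies in at most $L$ clusters. The load is therefore $\tilde O(r^2)$.

At most $2^{O(L)}$ tests occur before termination or the first failed test. For large $C_2$, the probability of any failure is at most $2^{-L}$. Nodes halt if their bit budget would be exceeded, so the load bound holds in every execution. ∎
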